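# Regular variation from the vertices of the simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods based on sparse regular variation project a large observation onto the simplex and record the face on which it lands. For a regularly varying vector the probabilities of these faces converge, in whatever units the coordinates are measured. We ask whether the converse holds. Under a nondegeneracy condition on the limits, we prove that convergence of the $d$ vertex probabilities in every system of units forces the norm to have a regularly varying tail. If the tail index $\alpha$ is positive, then the vector itself is regularly varying, unless exactly two coordinates contribute to the extremes and $\alpha>2$. Counterexamples exist for every $\alpha>2$. The same dichotomy decides whether the tail index and the vertex probabilities determine the spectral measure.

## 1 Introduction

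Most models for multivariate heavy tails rest on regular variation (Resnick, 2007). A random vector $X\in\mathbb R^d_+$ is regularly varying with tail index $\alpha>0$ and spectral vector $\Theta$, written $X\in\mathrm{RV}(\alpha,\Theta)$, if
$$
\mathbb P\big((|X|/t,\,X/|X|)\in\cdot\;\big|\;|X|>t\big)\xrightarrow{w}\mathbb P((Y,\Theta)\in\cdot),\qquad t\to\infty. \tag{1.1}
$$
Here $|\cdot|$ is the $\ell^1$-norm, and $Y$ is a Pareto($\alpha$) variable independent of $\Theta$.

Meyer and Wintenberger (2021) replace $X/|X|$ in (1.1) by $\pi(X/t)$, where $\pi$ is the Euclidean projection onto the simplex. They call the resulting property sparse regular variation. Under a smoothness assumption on the limit they show that it implies (1.1). This converse starts from the joint convergence of $|X|/t$ and $\pi(X/t)$, so regular variation of the norm is part of its hypothesis.

The statistical procedures built on this notion use much less information. They retain only the face of the simplex that contains $\pi(X/t)$ (Meyer and Wintenberger, 2021, 2024; Butsch and Fasen-Hartmann, 2026). This face depends on the units of the coordinates, but under (1.1) its distribution converges for every choice of units. This suggests the following question.

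> If the face probabilities converge in every system of units, must $X$ be regularly varying, and do their limits determine the spectral measure?

The closest results known to us are the Cramér–Wold theorems for regular variation. Suppose that the tails of all linear combinations of $X$ converge after division by a common function $t^{-\alpha}L(t)$, with $L$ slowly varying, and that not all limits vanish. Basrak, Davis and Mikosch (2002) deduce regular variation when $\alpha$ is not an integer. Hult and Lindskog (2006) give counterexamples for integer $\alpha$, and Boman and Lindskog (2009) prove that no exception exists on the positive orthant. These theorems, like the inverse theorems of Damek et al. (2014), transfer regular variation from one object to another. In our question nothing is assumed to be regularly varying, and each system of units has its own unknown normalization.

Results which deduce regular variation from the convergence of a ratio are called Mercerian. See Drasin and Shea (1976), Chapter 5 of Bingham, Goldie and Teugels (1987), and Bingham and Inoue (2000). They treat convolutions of one unknown function with given kernels. Here the role of the kernel is played by the angular distribution, which is unknown and is not assumed to converge.

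We show that the answer is positive under a nondegeneracy condition, apart from one exceptional case: two contributing coordinates and a tail index larger than $2$. Only the $d$ vertices of the simplex are needed among its $2^d-1$ faces. For standard Pareto marginals we obtain a characterization of regular variation with no side condition.

**Outline.** Section 2 defines the vertex probabilities and states the main result. Section 3 deals with the identification of the spectral measure and with the exceptional case. Appendix A completes the counterexample, and Appendix B contains the other proofs.

**Notation.** Throughout, $d\ge2$ and $\bar F(t)=\mathbb P(|X|>t)$ is positive for all $t$. We write $\mathbb O=\mathbb R^d_+\setminus\{0\}$ and $\mathbb S=\{x\in\mathbb O:|x|=1\}$. The vertices of $\mathbb S$ are $e_1,\dots,e_d$. Products and quotients of vectors are componentwise, so that $|wx|=\sum_jw_jx_j$. The symbol $\pi$ denotes the projection only when it is applied to a vector. The total variation of a signed measure $\mu$ is $|\mu|$. In estimates, $c$ and $C$ are positive constants which may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

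## 2 Vertex probabilities

### 2.1 From regular variation to vertex probabilities

The projection is given by $\pi(y)=(y-\lambda)_+$, where the real number $\lambda$ is chosen so that $|\pi(y)|=1$. Define the *lead* of coordinate $j$ by
$$
\delta_j(y)=\Big(y_j-\max_{k\ne j}y_k\Big)_+ .
$$
Then $\pi(y)=e_j$ if and only if $\delta_j(y)\ge1$. A change of units replaces $X$ by $wX$ with $w\in(0,\infty)^d$.

**Definition 1 (Vertex probabilities).** The vector $X$ *has vertex probabilities* $p_1,\dots,p_d$ if, for all $j$ and all $w\in(0,\infty)^d$,
$$
\mathbb P\big(\pi(wX/t)=e_j\;\big|\;|wX|>t\big)\to p_j(w),\qquad t\to\infty. \tag{2.1}
$$
Coordinate $j$ is *active* if $p_j$ does not vanish almost everywhere.

A single system of units cannot suffice for a converse. Indeed, take $X=Re_J$ with $J$ independent of an arbitrary unbounded $R>0$. For $w=(1,\dots,1)$ the left-hand side of (2.1) does not depend on $t$.

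We use the following nondegeneracy condition.

**(N)** There exist $i\ne j$ such that $p_ip_j>0$ on a nonempty open set.

**Proposition 1.** *If $X\in\mathrm{RV}(\alpha,\Theta)$, then $X$ has the vertex probabilities*
$$
p_j(w)=\frac{\mathbb E[\delta_j(w\Theta)^\alpha]}{\mathbb E[|w\Theta|^\alpha]}. \tag{2.2}
$$
*Coordinate $j$ is active if and only if $\mathbb P(\Theta_j>0)>0$. Condition (N) holds if and only if $\Theta$ is not almost surely constant.*

For $w=(1,\dots,1)$, formula (2.2) is contained in Proposition 2 of Meyer and Wintenberger (2021). Within regular variation, (N) excludes only complete dependence. This case has to be excluded, because light tails can imitate it.

**Example 1.** Let $X_1,X_2$ be independent standard exponential variables. Then
$$
\mathbb P(w_1X_1-w_2X_2>t)=\frac{w_1e^{-t/w_1}}{w_1+w_2},\qquad
\mathbb P(|wX|>t)=\frac{w_1e^{-t/w_1}-w_2e^{-t/w_2}}{w_1-w_2},
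$$
where the second expression is extended by continuity to $w_1=w_2$. Hence $p_j(w)=\delta_j(w)/|w|$. By (2.2) these are also the vertex probabilities of $(Y,Y)$, where $Y$ is Pareto(1).

### 2.2 Main result

**Theorem 1 (Regular variation from vertex probabilities).** *Assume that $X$ has vertex probabilities which satisfy (N).*

1. *There exists $\alpha\in[0,\infty)$ such that $\bar F(rt)/\bar F(t)\to r^{-\alpha}$ as $t\to\infty$, for all $r>0$.*
2. *Suppose that $\alpha>0$. If at least three coordinates are active, or if $\alpha\le2$, then $X$ is regularly varying.*

*Moreover, for every $\alpha>2$ there is a vector in $\mathbb R^2_+$ whose norm is Pareto($\alpha$), which has vertex probabilities satisfying (N), and which is not regularly varying.*

The index $\alpha$ is positive as soon as $\mathbb E|X|^\epsilon<\infty$ for some $\epsilon>0$. After the usual standardization of the marginals, all side conditions disappear.

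**Corollary 1.** *A vector with Pareto(1) marginals is regularly varying if and only if it has vertex probabilities.*

**Remark 1 (On the proof).** Every subsequential limit of $\mathbb P(X/t\in\cdot)/\bar F(t)$ solves a linear system with coefficients $p_j(w)$. We first keep two coordinates and continue their relative unit analytically from $s$ to $-s$. This produces a difference equation which forces the limiting tails to be finite sums of powers, possibly with logarithmic factors (Proposition 2). A peak argument leaves a single power. We then show that a solution whose two-coordinate marginal vanishes is zero (Proposition 3). This unique continuation property makes all the limits homogeneous. Whether they coincide is the subject of the next section.

## 3 Identification of the spectral measure

### 3.1 What the vertex probabilities determine

Formula (2.2) gives only the ratio of two transforms of the spectral measure. The next theorem says when this is enough.

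**Theorem 2 (Identification).** *Fix $\alpha>0$. Let $\Theta$ and $\tilde\Theta$ be random vectors in $\mathbb S$ which give the same functions (2.2). If at least three coordinates are active, or if $\alpha\le2$, then $\Theta$ and $\tilde\Theta$ have the same distribution. This fails for $d=2$ and every $\alpha>2$.*

The threshold $2$ can be seen in the expansion of $p_1(1,s)$ at $s=0$. In dimension two, the Taylor coefficients of order $k<\alpha$ of the numerator and the denominator of (2.2) differ by the factor $(-1)^k$. The ratio therefore reveals the coefficient of order one, while the coefficient of order two cancels. The proof needs all the coefficients of order $k<\alpha$. A third coordinate provides the missing ones, through the maximum in the definition of $\delta_1$.

### 3.2 What they do not determine

**Example 2 (Two coordinates and $\alpha>2$).** Let
$$
\varphi(x)=x_1x_2\,(x_1^2+x_2^2)^{-(\alpha+2)/2}
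$$
on the positive quadrant, and $\varphi=0$ elsewhere. For $|b|\le(\alpha-2)/(\alpha+4)$ consider the distribution
$$
\nu_b=(1+b)\,\partial_1^2\varphi+(1-b)\,\partial_2^2\varphi\qquad\text{on }\mathbb R^2\setminus\{0\}.
$$
We check in Appendix A that the $\nu_b$ are nonnegative measures, homogeneous of order $-\alpha$. Their spectral measures are distinct, but they all give the same functions (2.2).

In dimension two the remaining face has probability $1-p_1-p_2$. Using all the faces would therefore not remove the exception.

Although the vertex probabilities force the existence of a tail index, they need not determine its value. This is why $\alpha$ is fixed in Theorem 2.

**Example 3 (Two tail indices).** Let $d=2$. If $\alpha=2$ and $\Theta_1$ is uniform on $(0,1)$, then
$$
p_1(1,s)=\frac1{(1+s)(1+s+s^2)} .
$$
Now let $\alpha=1$ and give $\Theta_1$ the symmetric density $3\theta(1-\theta)/(1-\theta+\theta^2)^3$. The denominator of (2.2) is $(1+s)/2$. With $u=\theta/(1-\theta)$, the numerator is
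$$
\int_s^\infty(u-s)\frac{3u(1+u)}{(1+u+u^2)^3}\,du=\frac1{2(1+s+s^2)} .
$$
The two models thus have the same $p_1$, and by symmetry the same $p_2$.

## 4 Conclusion

Regular variation was introduced in the projection approach as a sufficient condition for the face probabilities to converge. Theorem 1 shows that it is also necessary if this convergence is to hold in all units, provided that (N) holds and the index is positive. The only exception involves two active coordinates and $\alpha>2$. Outside this case, Theorem 2 shows that the tail index and the vertex probabilities contain the entire dependence structure of the extremes.

Both theorems are qualitative. They give no rate at which the spectral measure could be recovered from estimated vertex probabilities, and we leave this question open.

## Appendix A: Continuation of Example 2

Direct differentiation shows that on the open quadrant $\nu_b$ has the density
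$$
(\alpha+2)\frac{\varphi(x)}{x_1^2+x_2^2}\Big(\alpha-2+b(\alpha+4)\frac{x_1^2-x_2^2}{x_1^2+x_2^2}\Big)\ge0 .
$$
The jumps of the normal derivative of $\varphi$ add the measure $(1-b)x_1^{-\alpha-1}dx_1$ on the first axis and $(1+b)x_2^{-\alpha-1}dx_2$ on the second. So $\nu_b$ is nonnegative and homogeneous of order $-\alpha$. Its normalized spectral measure $H_b$ determines $b$ through the ratio of its two atoms.

Let $g\in C_c^\infty(0,\infty)$, extended by zero, and let $v\in\mathbb R^2$. We integrate by parts twice. The boundary terms on a circle of radius $R$ are $O(R^{1-\alpha})$, so
$$
\int g(v\cdot x)\,\nu_b(dx)=\big((1+b)v_1^2+(1-b)v_2^2\big)\int g''(v\cdot x)\varphi(x)\,dx .
$$
By homogeneity, $p_1(w)$ is the ratio of the left-hand sides for $v=(w_1,-w_2)$ and $v=(w_1,w_2)$, for any nonzero $g\ge0$. The factor containing $b$ cancels. The same holds for $p_2$. This proves the last assertion of Theorem 2.

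For the last assertion of Theorem 1 we use a slowly oscillating mixture, as in Hult and Lindskog (2006) and Boman and Lindskog (2009). Fix an admissible $b\ne0$ and put $\ell(r)=\sin^2(\log\log(er))$. Let $|X|$ be Pareto($\alpha$). Given $|X|=r$, let $X/|X|$ have the distribution
$$
H^{(r)}=(1-\ell(r))H_0+\ell(r)H_b .
$$
For every $r>0$ we have $\ell(rt)-\ell(t)\to0$. Dominated convergence then gives
$$
t^\alpha\,\mathbb P(\rho(X)>t)=\int\rho^\alpha\,dH^{(t)}+o(1)
$$
for every continuous $\rho\ge0$ which is homogeneous of degree one. Hence $X$ has the vertex probabilities common to $H_0$ and $H_b$. They satisfy (N) by Proposition 1. In the same way, the distribution of $X/|X|$ given $|X|>t$ is $H^{(t)}+o(1)$, and this does not converge. ∎

## Appendix B: Proofs

### B.1 Proof of Proposition 1

If $\rho\ge0$ is continuous and homogeneous of degree one, then (1.1) gives $\mathbb P(\rho(X)>t)/\bar F(t)\to\mathbb E[\rho(\Theta)^\alpha]$. The same holds with $\ge$ in place of $>$, and (2.2) follows.

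If $\theta_j>0$, then $\delta_j(w\theta)>0$ when $w_j$ is large enough. This gives the description of the active coordinates.

If $\Theta$ is constant, then at most one $p_j(w)$ is positive for each $w$. Otherwise its support contains two nonproportional points $\theta,\theta'$, and $\theta_i\theta_j'>\theta_j\theta_i'$ for some $i\ne j$. Choose $w_i,w_j$ with $w_i\theta_i>w_j\theta_j$ and $w_j\theta'_j>w_i\theta'_i$, and take the other weights small. Then $p_ip_j>0$ near $w$. ∎

### B.2 Some results on limit measures

We call a signed Radon measure $\mu$ on $\mathbb O$ *moderate* if $|\mu|(|x|>r)\le C(1+r^{-\kappa})$ for some $C,\kappa$ and all $r>0$. The functions $p_j$ in (2.1) or (2.2) are homogeneous of degree zero. Given these functions, we call a moderate measure a *solution* if, for almost every $w$,
$$
\mu(\delta_j(wx)>r)=p_j(w)\,\mu(|wx|>r),\qquad r>0,\quad 1\le j\le d. \tag{B.1}
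$$
The solutions form a vector space which is invariant under dilations.

We will use the following remark on ties. For fixed $x\ne0$ and almost every $w$, the vector $wx$ has a unique largest coordinate. By Fubini's theorem, for a given $\sigma$-finite measure and almost every $w$, this holds for almost every $x$.

**Lemma 1.** *Let $\mu$ be moderate. If $\mu(\delta_j(wx)>r)=0$ for all $j$, all $w\in(0,\infty)^d$ and all $r>0$, then $\mu=0$.*

*Proof.* We use a projective change of variables, as Boman and Lindskog (2009) do for half-spaces. Fix $j$ and positive numbers $v_k$, and put $m(x)=\max_{k\ne j}v_kx_k$. Let $\tilde\mu$ be the image of $\mu|_{\{x_j>0\}}$ under $x\mapsto(\xi,\eta)=(1/x_j,\,m(x)/x_j)$. For all $a,b>0$,
$$
\tilde\mu(a\xi+b\eta<1)=\mu(x_j-b\,m(x)>a)=0 .
$$
Since $|\tilde\mu|(\xi\le R)$ grows at most polynomially, it follows that $\int e^{-a\xi-b\eta}\,d\tilde\mu=0$. Thus $\tilde\mu=0$. In particular $\mu(x_j>r,\ m(x)\le1)=0$ for all $r$ and $v$. These sets determine $\mu$ on $\{x_j>0\}$. ∎

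Let $\nu_t=\mathbb P((|X|/t,X/|X|)\in\cdot)/\bar F(t)$, viewed as a measure on $(0,\infty]\times\mathbb S$. Consider a vague limit along a sequence $t_n\to\infty$. Denote its mass at infinite radius by $a$, and its remaining part, viewed on $\mathbb O$, by $\nu$. We call $(\nu,a)$ a *limit*. At continuity points we have
$$
\bar F(rt_n)/\bar F(t_n)\to T(r):=a+\nu(|x|>r),
$$
and consequently $T(1-)\ge1\ge T(1+)$.

**Lemma 2.** *Assume (2.1). If (N) holds, then there are $C,\kappa$ such that*
$$
\bar F(rt)\le Cr^{-\kappa}\bar F(t),\qquad 0<r\le1\le t. \tag{B.2}
$$
*If (B.2) holds, then every sequence $t_n\to\infty$ has a subsequence which defines a limit $(\nu,a)$, and $\nu$ is a solution for every limit.*

*Proof.* Take $w$ in the open set given by (N). Let $w'$ be obtained by multiplying $w_i$ by $\lambda^3$, where $\lambda>1$ is so close to $1$ that $p_j(w')>0$. We apply (2.1) first to $p_j(w')$ and then to $p_i(w)$. For large $t$,
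$$
\begin{aligned}
\mathbb P(|wX|>t)&\ge\mathbb P(w_jX_j\ge\lambda t)\ge c\,\mathbb P(|w'X|>\lambda t)\\
&\ge c\,\mathbb P(w_iX_i\ge t/\lambda)\ge c^2\,\mathbb P(|wX|>t/\lambda).
\end{aligned}
$$
Iteration and the equivalence of norms give (B.2).

The bound (B.2) implies that $(\nu_t)_{t\ge1}$ is vaguely relatively compact and that its limits are moderate. For $g\in C_c^1(0,\infty)$, (2.1) and (B.2) give
$$
\begin{aligned}
&\mathbb E\,g(\delta_j(wX)/t)-p_j(w)\,\mathbb E\,g(|wX|/t)\\
&\qquad=\int g'(r)\big[\mathbb P(\delta_j(wX)>rt)-p_j(w)\mathbb P(|wX|>rt)\big]dr=o(\bar F(t)).
\end{aligned}
$$
Extend $g(r\delta_j(w\theta))$ and $g(r|w\theta|)$ by zero at $r=\infty$. These functions are bounded and vanish for small $r$. They are continuous except possibly at points $(\infty,\theta)$ where the maximum of $w\theta$ is tied. For almost every $w$ these points form a null set for the limit. Passing to the limit gives (B.1). ∎

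**Lemma 3.** *Assume that there is a nonzero nonnegative solution. Any such solution charges $\{x_j>0\}$ if and only if $j$ is active. After deleting the inactive coordinates and modifying the $p_j$ on a null set, the following statements hold.*

1. *The $p_j$ extend continuously to $\mathbb O$, and every solution satisfies (B.1) for all $w\in\mathbb O$.*
2. *Every nonnegative solution $\nu$ satisfies*
$$
\nu(x_j>r)\ge c\,\nu(|x|>Cr),\qquad r>0,\quad 1\le j\le d. \tag{B.3}
$$

*Proof.* Let $\nu_0$ be any nonzero nonnegative solution, and let $g(r)=e^{-1/r}$ with $g(0)=0$. For almost every $w$,
$$
p_j(w)=\int g(\delta_j(wx))\,\nu_0(dx)\Big/\int g(|wx|)\,\nu_0(dx). \tag{B.4}
$$
The right-hand side is continuous. It is nonzero somewhere if and only if $\nu_0(x_j>0)>0$. The weights of the inactive coordinates therefore do not affect it, and after their deletion it is continuous on $\mathbb O$. We take it as our version of $p_j$.

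Tested against functions in $C_c(0,\infty)$, the image measures in (B.1) depend continuously on $w$. This proves the first statement. For the second, use (B.1) at a point $w\in(0,\infty)^d$ where $p_j(w)>0$. ∎

From now on we make the reduction of Lemma 3 whenever it applies, and $d$ denotes the number of active coordinates. Weights which are not written are zero. For instance, $p_1(1,s)$ means $p_1(1,s,0,\dots,0)$.

### B.3 Two coordinates

**Proposition 2.** *Let $s>0$ satisfy $p_1(1,s)p_2(1,s)>0$. There is a countable set $E_s\subset(0,\infty)$ such that every nonnegative solution $\nu$ satisfies*
$$
\nu(x_1+sx_2>r)=\sum_{z\in E_s}(a_z+b_z\log r)\,r^{-z},\qquad r>0, \tag{B.5}
$$
*with finitely many nonzero coefficients, which depend on $\nu$.*

*Proof.* STEP 1: A difference equation.

For $u\in\mathbb C$ and $\pm\operatorname{Im}\zeta\ge0$ define
$$
L_\nu^\pm(u,\zeta)=\int\exp\big(-(u+\log(x_1+\zeta x_2))^2\big)\,\nu(dx).
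$$
The argument is taken in $[0,\pi]$ for $L^+_\nu$ and in $[-\pi,0]$ for $L^-_\nu$. The integrand is set to zero where $x_1+\zeta x_2=0$.

Locally uniformly in $(u,\zeta)$, the integrand is bounded and decays faster than any power of $|x|$ at the origin. Thus $L_\nu^\pm$ is entire in $u$. In $\zeta$ it is continuous on the closed half-plane and holomorphic inside. For $\zeta>0$ the two functions have a common value $L_\nu(u,\zeta)$, and (B.1) gives
$$
L^\pm_\nu(u,-\zeta)=p_1(1,\zeta)\,L_\nu(u,\zeta)+p_2(1,\zeta)\,L_\nu(u\pm i\pi,\zeta),\qquad\zeta>0. \tag{B.6}
$$

For $\operatorname{Im}\zeta\le0$ consider the vectors
$$
V_{\nu,u}(\zeta)=\big(L^+_\nu(u,-\zeta),\ L_\nu^-(u,\zeta),\ L^-_\nu(u+i\pi,\zeta)\big)\in\mathbb C^3 .
$$
For each $\zeta>0$ they lie in a plane independent of $(\nu,u)$, by (B.6). The determinant of any three of them therefore vanishes on $(0,\infty)$. By Schwarz reflection and the identity theorem it vanishes on the whole closed half-plane, and in particular at $\zeta=-s$.

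Hence one nonzero linear form $(A_1,A_2,A_3)$ annihilates all the vectors $V_{\nu,u}(-s)$. Write $\lambda(u)=L_\nu(u,s)$ and $p_j=p_j(1,s)$. Using (B.6) with the lower sign, we obtain
$$
A_3p_1\,\lambda(u+i\pi)+(A_1+A_2p_1+A_3p_2)\,\lambda(u)+A_2p_2\,\lambda(u-i\pi)=0 .
$$
Since $p_1p_2>0$, the three coefficients are not all zero. Let $\mathsf S$ be the shift by $i\pi$, which is invertible. Adding a factor if necessary, we find $z_1,z_2\in\mathbb C$, independent of $\nu$, such that
$$
(\mathsf S-e^{i\pi z_1})(\mathsf S-e^{i\pi z_2})\lambda=0 .
$$

STEP 2: Its solutions.

Since $\nu$ is moderate, $|\lambda(u)|\le Ce^{\kappa|\operatorname{Re}u|}$ on each horizontal strip. Suppose that an entire function $f$ has such growth and satisfies $\mathsf Sf=e^{i\pi z}f$. Then $e^{-zu}f(u)$ is $i\pi$-periodic, and the growth bound makes it a Laurent polynomial in $e^{2u}$.

Apply this to $(\mathsf S-e^{i\pi z_2})\lambda$. Subtract from $\lambda$ a particular solution made of terms $e^{zu}$ and $ue^{zu}$, and apply it again. We obtain a finite sum
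$$
\lambda(u)=\sum_{z\in\{z_1,z_2\}+2\mathbb Z}(a'_z+b'_zu)e^{zu}.
$$

Suppose that a nonreal exponent occurs. Its conjugate then occurs too, because $\lambda$ is real on $\mathbb R$. So $\operatorname{Im}z_1=-\operatorname{Im}z_2\ne0$, and no exponent is real. The leading terms make $\lambda(u)$ change sign as $u\to+\infty$, which contradicts $\lambda\ge0$. All occurring exponents are therefore real.

Finally, $\lambda$ is the convolution of $e^{-u^2}$ with the image of $\nu|_{\{x_1+sx_2>0\}}$ under $x\mapsto-\log(x_1+sx_2)$. Gaussian convolution is injective on measures of exponential growth, by uniqueness of the two-sided Laplace transform. It maps the span of $e^{zu}$ and $ue^{zu}$ onto itself. The image measure thus has a density of the same form as $\lambda$. It is finite on $(-\infty,0)$, so its exponents are positive. Integration gives (B.5). ∎

### B.4 Unique continuation

**Proposition 3.** *Let $\alpha>0$, and assume that there is a nonnegative solution $\nu_0$ with $\nu_0(|x|>r)\asymp r^{-\alpha}$ on $(0,\infty)$. Let $\mu$ be a solution with $|\mu|(|x|>r)\le Cr^{-\alpha}$. If $\mu(x_1+sx_2>r)=0$ for all $r>0$ and all $s$ in a nonempty open subset of $(0,\infty)$, then $\mu=0$.*

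We will use the following form of the Beta integral. For $a,b\ge0$, $s>0$ and an integer $N>\operatorname{Re}z>0$,
$$
\frac1{N!}\,\partial_s^N(sa+b)^z=\frac{\sin\pi(N-z)}{\pi}\int_0^\infty\frac{(ua-b)_+^z}{(u+s)^{N+1}}\,du. \tag{B.7}
$$

*Proof of Proposition 3.* By (B.3) we have $\nu_0(|wx|>1)\ge c|w|^\alpha$. Since $\delta_j(wx)\le w_j|x|$, it follows that
$$
p_j(w)\le C\,(w_j/|w|)^\alpha. \tag{B.8}
$$

STEP 1: Smoothing in the radial variable.

The measure $\mu$ need not be homogeneous, so we localize its Mellin frequencies. Fix $\chi\in C_c^\infty(\mathbb R)$ and write $z=\alpha+i\tau$. For a function $F(z,x)$ put
$$
[F](\sigma)=\int\Big(\int_{\mathbb R}F(z,x)\,e^{i\tau\sigma}\chi(\tau)\,d\tau\Big)\mu(dx),\qquad\sigma\in\mathbb R .
$$
Let $F=b(x)\rho(x)^z$, with $|b|\le B$ and $0\le\rho(x)\le R|x|$. The inner integral equals $b\rho^\alpha k(\sigma+\log\rho)$, where $k(\sigma)=\int e^{i\tau\sigma}\chi(\tau)\,d\tau$. The function $k$ is entire and decreases rapidly on horizontal strips. We have $|\mu|(\rho>r)\le CR^\alpha r^{-\alpha}$, so summation over the sets $\{e^l<\rho\le e^{l+1}\}$, $l\in\mathbb Z$, gives
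$$
\sup_\sigma\int|b\,\rho^\alpha k(\sigma+\log\rho)|\,d|\mu|\le CBR^\alpha. \tag{B.9}
$$
Hence $[F]$ belongs to the Banach space $\mathcal B$ of bounded continuous functions whose Fourier transform is supported in $\operatorname{supp}\chi$. We denote the supremum norm by $\|\cdot\|$.

A smooth function $a(z)$ acts on $\mathcal B$ as the Fourier multiplier with symbol $\tau\mapsto a(\alpha+i\tau)$. We also write $a(z)$ for this operator, so that $[aF]=a(z)[F]$. After cutting off the symbol away from $\operatorname{supp}\chi$, it is convolution with an integrable function. It is therefore bounded, and it is invertible if $a$ has no zero on the line $\operatorname{Re}z=\alpha$. For $u>0$, the operator $u^z$ is $u^\alpha$ times a translation. The bound (B.9) justifies Fubini's theorem when we apply $[\,\cdot\,]$ to the integral identities below.

Set $G(w)=[\,|wx|^z]$ and $h_j(w)=[\delta_j(wx)^z]$. Then
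$$
h_j=p_jG,\qquad\|G(w)\|\le C|w|^\alpha,\qquad G(uw)=u^zG(w). \tag{B.10}
$$
For fixed $\sigma$, dominated convergence shows that $G(w)(\sigma)$ is continuous on $\mathbb O$ and real analytic in each $w_j>0$. By (B.9), $G$ is also smooth in $w_j>0$ as a $\mathcal B$-valued function, with $\|\partial_j^lG(w)\|\le C_l\,w_j^{-l}|w|^\alpha$. The functions $k$ are dense in the Schwartz space. Hence $G(w)=0$ for every $\chi$ if and only if $\mu(|wx|>r)=0$ for every $r$.

By (B.1) and Lemma 1 it suffices to prove that $G\equiv0$. By hypothesis and analyticity, $G(w)=0$ when $w$ is supported by the first two coordinates. We add the other coordinates one at a time.

After relabeling, the induction step is as follows. Let $n\ge3$ and $w=(s,v)$, with $v=(v_2,\dots,v_n)\in(0,\infty)^{n-1}$. We know that $G(0,v)=0$ for all $v$, and we must show that $G(s,v)=0$.

STEP 2: The lead $h_1$ controls the derivatives of $G$.

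Let $U=(U_2,\dots,U_n)$ be uniform on the simplex of $\mathbb R^{n-1}$, and put $q=n-2$. We claim that for all integers $N>\alpha$,
$$
\frac{\|\partial_s^NG(s,v)\|}{N!}\le CN^q\int_0^\infty\frac{\mathbb E\|h_1(u,v/U)\|}{(u+s)^{N+1}}\,du, \tag{B.11}
$$
with $C$ independent of $N$.

Fix $x$, and let $\Sigma=\sum_{k=2}^nv_kx_k$ and $M=\max_{2\le k\le n}v_kx_k/U_k$. Then $\mathbb P(M\le r)=(1-\Sigma/r)_+^q$, so that
$$
J(u):=u^{q-z}\,\mathbb E(ux_1-M)_+^z=\int_0^{x_1}z(x_1-r)^{z-1}(u-\Sigma/r)_+^q\,dr .
$$
It follows that $J^{(q)}(u)=q!\,u^{-z}(ux_1-\Sigma)_+^z$, and that $J^{(l)}(u)=O(u^{q-l})$ for $l\le q$. Insert this in (B.7) and integrate by parts $q$ times. The boundary terms are $O(u^{\alpha+1}(u+s)^{-N-1})$ and vanish at both ends. We obtain
$$
\frac1{N!}\,\partial_s^N(sx_1+\Sigma)^z=\int_0^\infty K(u)\,\mathbb E(ux_1-M)_+^z\,du,
$$
where
$$
K(u)=\frac{(-1)^q\sin\pi(N-z)}{\pi\,q!}\;u^{q-z}\,\partial_u^q\Big(\frac{u^z}{(u+s)^{N+1}}\Big).
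$$
By Leibniz's rule, $K(u)$ is $\sin\pi z$ times a polynomial in $z$ of degree at most $q$, whose coefficients are bounded by $CN^q(u+s)^{-N-1}$. Applying $[\,\cdot\,]$ gives (B.11).

STEP 3: No integer power of $s$ can be the leading term of $G$.

Let $m\ge1$ be an integer. Suppose that $\|G(w)\|\le Cs^m|w|^{\alpha-m}$, and that $s^{-m}G(s,v)\to\phi(v)$ as $s\to0$, locally uniformly in $v$. We show that $\phi=0$.

Fix an integer $N>\alpha$ and define
$$
f(u)=\frac1{\Gamma(z)}\prod_{l=1}^N(l-1-z-u\partial_u)\,e^{-u},\qquad g(u)=-\partial_u\big(u^{N+1-z}e^{-u}\big).
$$
Integration by parts gives, for $\operatorname{Re}\xi>-1$,
$$
\int_0^\infty u^\xi f(u)\,du=\frac{\Gamma(\xi+1)}{\Gamma(z)}\prod_{l=1}^N(\xi-z+l),\qquad
\int_0^\infty u^mg(u)\,du=m\,\Gamma(m+N+1-z). \tag{B.12}
$$
Moreover, for all $a,b\ge0$,
$$
\int_0^\infty(ua-b)_+^z\,f(u)\,du=\int_0^\infty\max(ua,b)^z\,g(u)\,du. \tag{B.13}
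$$
Indeed, both sides vanish for $a=0$. For $a=1$ both equal $z\int_b^\infty u^Ne^{-u}\,du$. On the right this is an integration by parts. On the left it follows by taking the Mellin transform in $b$ and using (B.12). The general case follows by scaling.

Write $v=(v_2,v')$. Since $n\ge3$, the vector $v'$ is nonzero, and we keep it fixed. We have
$$
\iint f(u)g(t)\,h_1(us,tv_2,v')\,du\,dt=\iint g(u)f(t)\,h_2(us,tv_2,v')\,du\,dt. \tag{B.14}
$$
To see this, use (B.13) in $u$ on the left and in $t$ on the right. Before $[\,\cdot\,]$ is applied, both sides equal
$$
\iint g(u)g(t)\max(usx_1,\,tv_2x_2,\,v_3x_3,\dots,v_nx_n)^z\,du\,dt .
$$

By (B.8) and (B.10),
$$
\|h_1(us,tv_2,v')\|\le C(us)^{m+\alpha}|v'|^{-m},\qquad
\|h_2(us,tv_2,v')\|\le C(us)^m(tv_2)^\alpha|v'|^{-m}.
$$
Divide (B.14) by $s^m$ and let $s\to0$. The left-hand side tends to zero, and dominated convergence applies on the right. The operator $m\Gamma(m+N+1-z)$ is invertible, so
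$$
\int_0^\infty f(t)\,\psi(tv_2)\,dt=0\quad\text{for all }v_2>0,\qquad\text{where }\psi(y)=p_2(0,y,v')\,\phi(y,v').
$$

We have $\|\psi(y)\|\le Cy^\alpha(1+y)^{-m}$. We may therefore integrate the last identity against $v_2^{-\xi-1}dv_2$ whenever $\operatorname{Re}\xi=\alpha-\frac12$. For such $\xi$, the first multiplier in (B.12) has no zero on $\operatorname{Re}z=\alpha$ and is invertible. Thus the Mellin transform of $\psi$ vanishes on a line, and $\psi=0$.

The same argument gives $p_k(0,v)\phi(v)=0$ for every $2\le k\le n$. By (B.4) and the remark on ties, $\sum_{k=2}^np_k(0,v)>0$ for almost every $v$. Hence $\phi=0$ by continuity.

STEP 4: $G$ vanishes to infinite order at $s=0$.

Call $\gamma\ge0$ *admissible* if $\|G(w)\|\le Cs^\gamma|w|^{\alpha-\gamma}$ for some $C$ and all $w$. The value $0$ is admissible. Suppose that the supremum $\gamma^*$ of the admissible values is finite. Choose an admissible $\gamma$ and a noninteger $\eta$ with $\gamma^*<\eta<\gamma+\alpha$.

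By homogeneity we may assume that $|v|_\infty=1$. Then (B.8) and (B.10) bound $\|h_1(u,v/U)\|$ by $Cu^\eta$ for $u\le1$, and by $Cu^\alpha$ for $u\ge1$. For a fixed $N>\max(\eta,\alpha)$, (B.11) gives $\|\partial_s^NG(s,v)\|\le Cs^{\eta-N}$ on $(0,1]$. The derivatives of lower order are bounded at $s=1$. Integrating $N$ times, we obtain
$$
G(s,v)=\sum_{0\le l<\eta}\phi_l(v)\,s^l+O(s^\eta),\qquad0<s\le1,
$$
where the coefficients are bounded and the remainder is uniform in $v$.

The induction hypothesis gives $\phi_0=0$. Step 3 then gives successively $\phi_l=0$ for $1\le l<\eta$. So $\eta$ is admissible, which is a contradiction. Every $\gamma\ge0$ is therefore admissible.

STEP 5: $G$ vanishes.

We use weights with large exponents and absorb the error term, as in Carleman (1939). For integers $N\ge\alpha+1$, the quantity
$$
M_N=\sup_{s,v}\|G(s,v)\|\,s^{-N}|v|_\infty^{N-\alpha}
$$
is finite by Step 4. Let $|v|_\infty=v_k=1$. Then $|v/U|_\infty\ge1/U_k$. The variable $U_k$ has the Beta$(1,q)$ distribution, so $\mathbb E\,U_k^{N-\alpha}\le CN^{-q}$. By (B.8) and (B.10),
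$$
\mathbb E\|h_1(u,v/U)\|\le C\min\big(N^{-q}M_N\,u^{N+\alpha},\ u^\alpha\big).
$$
By (B.11), $\partial_s^NG$ is bounded. Step 4 and Taylor's formula then give
$$
\|G(s,v)\|\le\frac{s^N}{N!}\sup_{r>0}\|\partial_s^NG(r,v)\|.
$$
Splitting the integral in (B.11) at $\epsilon>0$, we find
$$
M_N\le C\epsilon^\alpha M_N+CN^q\epsilon^{\alpha-N},
$$
with $C$ independent of $N$ and $\epsilon$.

Fix $\epsilon$ such that $C\epsilon^\alpha\le\frac12$. Then $\|G(s,v)\|\le N^q(s/\epsilon)^N$ for $|v|_\infty=1$ and all large $N$. Hence $G(s,v)=0$ for $s<\epsilon$, and for all $s$ by analyticity. This completes the induction. ∎

### B.5 Proof of Theorem 2

For a measure $H$ on $\mathbb S$, let $\nu_H$ be the measure $\alpha r^{-\alpha-1}dr\,H(d\theta)$ in polar coordinates. Let $H$ and $\tilde H$ be the distributions of $\Theta$ and $\tilde\Theta$. Then $\nu_H$ and $\nu_{\tilde H}$ are solutions for the same functions $p_j$. We delete the inactive coordinates, and we may assume that at least two remain.

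For a linear combination $\Delta$ of $H$ and $\tilde H$, put
$$
G_\Delta(w)=\int|w\theta|^\alpha\,d\Delta,\qquad h_{j,\Delta}(w)=\int\delta_j(w\theta)^\alpha\,d\Delta=p_j(w)\,G_\Delta(w).
$$
Let $c_j=G_{\tilde H}(e_j)/G_H(e_j)$ and $\Delta_j=\tilde H-c_jH$. We will prove that $G_{\Delta_1}(1,s)=0$ for all $s>0$. Proposition 3 then gives $\tilde H=c_1H$, and $c_1=1$ because both measures are probabilities.

STEP 1: We show that $G_{\Delta_1}(1,s)=O(s^\alpha)$ as $s\to0$.

Write $\Delta=\Delta_1$. For $v=(v_2,v_3)\ge0$ and integers $0\le k<\alpha$, set
$$
S_k(v)=\int\theta_1^{\alpha-k}(v_2\theta_2+v_3\theta_3)^k\,d\Delta,\qquad
Q_k(v)=\int\theta_1^{\alpha-k}\max(v_2\theta_2,v_3\theta_3)^k\,d\Delta .
$$
The third coordinate is omitted if $d=2$. The derivative of order $\lceil\alpha\rceil-1$ of $x\mapsto x_+^\alpha$ is Hölder continuous with exponent $\alpha-\lceil\alpha\rceil+1$. Taylor's formula therefore gives
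$$
\begin{aligned}
G_\Delta(1,\epsilon v)&=\sum_{k<\alpha}\binom\alpha k\epsilon^kS_k(v)+O(\epsilon^\alpha),\\
h_{1,\Delta}(1,\epsilon v)&=\sum_{k<\alpha}\binom\alpha k(-\epsilon)^kQ_k(v)+O(\epsilon^\alpha).
\end{aligned}
$$

We prove by induction that $S_k=Q_k=0$ for all $k<\alpha$. For $k=0$ this is the definition of $c_1$. Suppose that it holds for all orders below $k$. Since $p_1(1,\epsilon v)\to1$, comparing the two expansions gives
$$
Q_k=(-1)^kS_k. \tag{B.15}
$$
For $k=1$ we also have $Q_1=S_1$ on the axes. The linear form $S_1$ therefore vanishes, and so does $Q_1$. This settles the case $\alpha\le2$.

Now let $2\le k<\alpha$, so that $d\ge3$. For $1\le l\le k$, the function $Q_l$ is a homogeneous polynomial of degree $l$, possibly zero. Hence so is
$$
\int\theta_1^{\alpha-l}\min(v_2\theta_2,v_3\theta_3)^l\,d\Delta=Q_l(v_2,0)+Q_l(0,v_3)-Q_l(v).
$$
This polynomial is $O(\min(v_2,v_3)^l)$ on the quadrant, so it is zero. Letting $v_3\to\infty$ in the integral, we deduce that
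$$
Q_l(v)=Q_l(1,0)\,v_2^l+Q_l(0,1)\,v_3^l,\qquad Q_l(1,0)=\int_{\{\theta_3=0\}}\theta_1^{\alpha-l}\theta_2^l\,d\Delta .
$$

Next, let $v_3\to\infty$ in the identity $h_{1,\Delta}=(G_\Delta/G_H)\,h_{1,H}$ at the point $(1,s,v_3)$. This gives
$$
\int_{\{\theta_3=0\}}(\theta_1-s\theta_2)_+^\alpha\,d\Delta=(c_3-c_1)\int_{\{\theta_3=0\}}(\theta_1-s\theta_2)_+^\alpha\,dH .
$$
Differentiation at $s=0$ yields
$$
Q_l(1,0)=(c_3-c_1)\int_{\{\theta_3=0\}}\theta_1^{\alpha-l}\theta_2^l\,dH,\qquad1\le l\le k .
$$
Since $Q_1=0$, either $c_3=c_1$ or $H(\theta_3=0,\ \theta_1\theta_2>0)=0$. In both cases $Q_k(1,0)=0$. By symmetry $Q_k(0,1)=0$. Thus $Q_k=0$, and $S_k=0$ by (B.15). This completes Step 1.

Write $G(s)=G_H(1,s)$, $\tilde G(s)=G_{\tilde H}(1,s)$ and $D_j=\tilde G-c_jG$. Step 1, and the same step with the first two coordinates exchanged, show that
$$
D_1^{(k)}(0)=0\quad\text{for }0\le k<\alpha,\qquad D_2\text{ is bounded on }[0,\infty). \tag{B.16}
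$$

STEP 2: If $\alpha$ is an integer, then $D_1=0$.

Here $G$ and $\tilde G$ are polynomials of degree $\alpha$. Let $a>0$ and $b>0$ be the constant and leading coefficients of $G$. By (B.16), $D_1=(c_2-c_1)bs^\alpha$ and $D_2=(c_1-c_2)a$.

Suppose that $c_1\ne c_2$. Then $G=a+bs^\alpha$ and $\tilde G=c_1a+c_2bs^\alpha$. If $\alpha=1$, we have $(p_1-p_2)(1,s)=(a-bs)/(a+bs)$. If $\alpha\ge2$, the absence of mixed terms forces $\theta_1\theta_2=0$ almost everywhere, and so $p_1(1,s)=a/(a+bs^\alpha)$. The same formulas hold for $\tilde H$, with $(c_1a,c_2b)$ in place of $(a,b)$. This gives $c_1=c_2$, a contradiction. Hence $D_1=0$.

STEP 3: If $\alpha$ is not an integer, then $D_1=0$.

Let $N=\lceil\alpha\rceil$, and define the positive operator
$$
\mathcal Kf(s)=\frac{N\sin\pi(N-\alpha)}\pi\int_0^s(s-r)^{N-1}\int_0^\infty\frac{p_2(1,u)\,f(u)}{(u+r)^{N+1}}\,du\,dr .
$$
By (B.7) with $z=\alpha$, $\mathcal KG$ is the remainder after the Taylor polynomial of degree $N-1$ of $G$ at $0$. The same holds for $\tilde G$. The Taylor polynomial of $G$ has nonnegative coefficients, so (B.16) gives
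$$
G\ge G(0)+\mathcal KG,\qquad D_1=\mathcal KD_1 .
$$
Since $p_2(1,u)\to1$ as $u\to\infty$, we also have
$$
\mathcal K1(s)\ge c\int_0^s(s-r)^{N-1}(1+r)^{-N}\,dr\to\infty,\qquad s\to\infty.
$$

The ratio $D_1/G$ is continuous and tends to $c_2-c_1$ at infinity. Suppose that $M=\sup|D_1|/G$ is positive. The function $R=MG-|D_1|$ is nonnegative and satisfies $R\ge MG(0)+\mathcal KR$. Therefore
$$
R\ge MG(0)\,(1+\mathcal K1).
$$
In particular $R>0$, so the supremum is not attained at a finite point, and $M=|c_2-c_1|$. But then $R=|D_2|$ for large $s$. This is bounded by (B.16), whereas $\mathcal K1\to\infty$. Hence $M=0$.

The counterexample was given in Appendix A. ∎

### B.6 Proof of Theorem 1

By Lemma 2, every sequence of thresholds has a subsequence which defines a limit $(\nu,a)$. If $\nu=0$ for every limit, then $T\equiv1$ for every limit, and the first assertion holds with $\alpha=0$.

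Otherwise Lemma 3 applies. Relabel the coordinates so that (N) holds for the pair $(1,2)$. Setting the other weights to zero can only increase $\delta_1$ and $\delta_2$. By (B.4), the open set
$$
I=\{s>0:p_1(1,s)\,p_2(1,s)>0\}
$$
is therefore nonempty. Fix $s\in I$.

STEP 1: There is only one exponent.

The *exponents* of a limit $(\nu,a)$ are the numbers $z$ which occur in (B.5), together with $0$ if $a>0$. By (B.3),
$$
c\,\nu(|x|>Cr)\le\nu(x_1+sx_2>r)\le\nu\big(|x|>r/(1+s)\big). \tag{B.17}
$$
Since $T(1-)\ge1$, each limit has at least one exponent. Its smallest and largest exponents satisfy
$$
T(r)=r^{-z_{\min}+o(1)}\quad(r\to\infty),\qquad T(r)=r^{-z_{\max}+o(1)}\quad(r\to0). \tag{B.18}
$$

We now use a version of the Pólya peak argument (see Drasin and Shea, 1972). Suppose that two exponents $z<z'$ occur, in the same limit or in different ones. Choose $\gamma\in(z,z')\setminus E_s$ and put $g(t)=t^\gamma\bar F(t)$.

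By (B.18), $r^\gamma T(r)$ tends to infinity as $r\to\infty$ for one limit, and as $r\to0$ for one limit. For every $n$ we can thus find $n<t_1<t_2<t_3<t_4$, depending on $n$, such that
$$
g(t_2)>n\,g(t_1),\qquad g(t_3)>n\,g(t_4).
$$
Choose $t_n^*\in[t_1,t_4]$ with $g(t_n^*)\ge\frac12\sup_{[t_1,t_4]}g$. The monotonicity of $\bar F$ gives $t_n^*/t_1\to\infty$, and (B.2) gives $t_4/t_n^*\to\infty$.

A limit along a subsequence of $(t_n^*)$ then satisfies $r^\gamma T(r)\le2$ for all $r>0$. By (B.18), $z_{\min}\ge\gamma\ge z_{\max}$ for this limit. So $\gamma$ is one of its exponents, which contradicts the choice of $\gamma$.

All the limits therefore have one and the same exponent $\alpha$. It is positive because some $\nu$ is nonzero. In particular $a=0$ for every limit.

STEP 2: Every limit is homogeneous.

Let $\nu$ be a limit. The sum (B.5) now has a single term, and positivity excludes the logarithm. By (B.17), $\nu(|x|>r)\asymp r^{-\alpha}$. This bound in turn reduces (B.5) to a multiple of $r^{-\alpha}$ for every $s\in I$.

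For $\lambda>0$, the solution $\mu=\nu-\lambda^\alpha\nu(\lambda\,\cdot)$ therefore satisfies the hypotheses of Proposition 3, and so it vanishes. Thus $\nu$ is homogeneous of order $-\alpha$. Since $T(1-)\ge1\ge T(1+)$, we obtain $T(r)=r^{-\alpha}$ for every limit. This proves the first assertion.

STEP 3: The limit is unique.

Each limit has the form $\nu_H$ for a probability measure $H$ on $\mathbb S$. By (B.1), all these measures $H$ give the same functions (2.2). Under the hypotheses of the second assertion they coincide, by Theorem 2. Hence $\nu_t$ converges vaguely to $\nu_H$ on $(0,\infty]\times\mathbb S$, which gives (1.1).

The last assertion was proved in Appendix A. ∎

### B.7 Proof of Corollary 1

One implication is Proposition 1. For the other, note that $1/t\le\bar F(t)\le d^2/t$ for $t\ge1$. So (B.2) holds, every limit has $a=0$ and $\nu\ne0$, and Lemmas 2 and 3 apply.

Suppose first that the continuous versions (B.4) satisfy (N). Then the proof of Theorem 1 applies without change. It gives $\alpha=1$, and hence regular variation.

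Otherwise, the argument at the end of Section B.1 shows that every limit $\nu$ is carried by a single ray. Its marginals satisfy $\nu(x_j>r)=c/r$, with the same $c>0$ for all $j$. The ray is therefore the diagonal, and $T(r)=cd/r$. The normalization of $T$ gives $c=1/d$. The limit is unique, so $X$ is regularly varying. ∎
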